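# Narrow Sign Equivariant Networks and the Topology of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign equivariant networks multiply features that flip with an eigenvector by features that do not. We ask how many features of the first kind are needed per eigenvector when the inputs are the first $k$ Laplacian eigenvectors of an $n$-node graph $G$ with variable weights. The answer is a minor-monotone graph invariant $w_k(G)$. For the Fiedler vector, one, two, three or four features suffice exactly when $G$ is a path, outerplanar, planar or linklessly embeddable, respectively. On every planar graph, and every graph on a fixed surface, $w_k(G)$ has the order of $\min\{k,\text{treewidth}\}$. In contrast, expanders of large constant degree need almost $n$ features for the Fiedler vector alone. The worst case in Euler genus $\gamma$ is $\Theta(k+\gamma)$.

## 1 Introduction

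Many learning problems keep a graph fixed and vary its weights, as with deformations of a template mesh or loads on a road network. Laplacian eigenvectors are standard features for such data, and each is defined only up to sign.

Lim et al. (2023) argue that models of eigenvectors should often be sign *equivariant*. They construct universal networks by multiplying linear equivariant features with sign invariant gates. Only the equivariant features carry the signs from one layer to the next, so it is natural to ask how few of them are enough.

For an arbitrary unit vector in $\mathbb R^n$, the Borsuk–Ulam theorem shows that $n$ are needed. Eigenvectors of a given graph are much more constrained, however. This paper determines how much that helps.

Our first contribution is to turn the question into a graph invariant, the *equivariant width* $w_k(G)$. We show that it is minor-monotone, and we identify all connected graphs with $w_2(G)\le 4$.

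Our second contribution is to find the order of $w_k(G)$ for every graph on a fixed surface and every $k$. For instance, $2k-1$ features suffice on any planar graph, whatever its size. We also show that expanders allow almost no saving. Their width is of the order of the square of the bound that eigenvalue degeneracies could explain.

### 1.1 Background

All maps are continuous unless called arbitrary. We write $x^\pm=\max(\pm x,0)$, $A_G$ for the adjacency matrix, and $\operatorname{tw}(G)$ for treewidth. A closed surface with Euler characteristic $2-\gamma$ has Euler genus $\gamma$.

**Graph eigenvectors.** Let $\mathcal L(G)$ be the set of symmetric matrices $M$ with $M_{pq}<0$ on edges, $M_{pq}=0$ for all other $p\ne q$, and any diagonal. Order the eigenvalues as $\lambda_1\le\dots\le\lambda_n$.

If $G$ is connected, then $\lambda_1$ is simple and has a positive eigenvector $\phi$. Up to shift and scale, $\mathcal L(G)$ is then the set of normalized Laplacians of weightings of $G$ with self-loops. Indeed, for large $c$, the weights $\operatorname{diag}(\phi)(cI-M)\operatorname{diag}(\phi)$ have normalized Laplacian $(M-\lambda_1I)/(c-\lambda_1)$.

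Let $\mathcal X_k(G)$ consist of the pairs $(M,V)$ where $M\in\mathcal L(G)$ has simple eigenvalues $\lambda_1,\dots,\lambda_k$, with unit eigenvectors $V=[v_1,\dots,v_k]$. A *domain* is a compact subset of $\mathcal X_k(G)$ that is closed under sign flips of the columns of $V$.

**Sign equivariance.** A map $f$ from a domain to $\mathbb R^{m\times k}$ is sign equivariant if $f(M,VS)=f(M,V)S$ for all diagonal sign matrices $S$. Since $M$ determines $V$ up to signs, the sign invariant maps are exactly the functions of $M$.

**Nodal domains** of a vector $x$ are the components of the subgraphs induced on $\{x>0\}$ and $\{x<0\}$. If $G$ is connected and $\lambda_j$ is simple, then $v_j$ has at most $j$ nodal domains (Davies et al., 2001).

**The Colin de Verdière number.** A matrix $M\in\mathcal L(G)$ has the *Strong Arnold Property* (SAP) if the forms $x_p^2$ for nodes $p$ and $x_px_q$ for edges $pq$ span all quadratic forms on $\ker M$. The number $\mu(G)$ is the largest nullity of such a matrix with exactly one negative eigenvalue. A connected graph has $\mu\le1,2,3,4$ if and only if it is, respectively, a path, outerplanar, planar, or embeddable in $\mathbb R^3$ with no two cycles linked (Colin de Verdière, 1990; Robertson et al., 1995; Lovász and Schrijver, 1998).

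## 2 Equivariant Width

### 2.1 Bottlenecks in Sign Equivariant Networks

We count only the equivariant features in one hidden layer, and give the model all invariant information for free.

**Definition 1.** A function on a domain has *width $w$* if it has the form $F(e(M,V),M)$, where $e$ is sign equivariant with values in $\mathbb R^{w\times k}$ and $F$ is arbitrary. The *equivariant width* $w_k(G)$ is the least $w$ such that, on every domain in $\mathcal X_k(G)$, these functions uniformly approximate all sign equivariant functions. For $k>n$ we put $w_k=w_n$.

Any network from Section 3.3 of Lim et al. (2023) with a hidden layer in $\mathbb R^{w\times k}$ has width $w$. Our lower bounds therefore apply to those networks at every depth.

Call $e$ *nonvanishing* if none of its columns is zero anywhere on the domain.

**Proposition 1.** *For a sign equivariant map $e$ from a domain to $\mathbb R^{w\times k}$, the following are equivalent.*

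1. *The map $e$ is nonvanishing.*
2. *Every sign equivariant $f$ can be written $f_{:,j}=g_j\,e_{:,j}$, with sign invariant matrix-valued gates $g_j$.*
3. *Some function $F(e(M,V),M)$ approximates each $v_j$ with Euclidean error less than $1$.*

So at width $w_k(G)$ every target has an exact gated form. Below it, on some domain, no model reconstructs its input with smaller worst-case error than the zero function.

Any sign equivariant $e$ satisfies $e_{:,j}=W_j(M)v_j$ with $W_j=e_{:,j}v_j^\top$. Approximating $W_j$ and $g_j$ by MLPs therefore gives universal networks of width $w_k(G)$.

Each row $r$ of $e$ also defines a sign convention: choose $v_j$ so that $e_{r,j}>0$. Thus $w_k(G)$ is the number of conventions needed for one of them always to be unambiguous. Width one means that signs can be canonicalized continuously.

### 2.2 Minors and Repeated Eigenvalues

Simple eigenvalues survive perturbation, which lets us move inputs from one graph to a larger one.

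**Proposition 2.** *If $H$ is a minor of $G$, then $w_k(H)\le w_k(G)$. Also, $w_k(G-p)\le w_{k+1}(G)$ for every node $p$ and every $k<n$.*

Although our inputs have no repeated eigenvalues, they can surround a matrix that does.

**Proposition 3.** *Suppose $M_0\in\mathcal L(G)$ has SAP, nullity $r$, and exactly $j-1$ negative eigenvalues. Then $w_k(G)\ge r$ for all $k\ge j$. In particular, $w_k(G)\ge\mu(G)$ for $k\ge2$.*

Propositions 1–3 are proved in Appendix A.

## 3 Width and Graph Topology

In this section $G$ is connected and $n\ge2$. Table 1 summarizes the results.

**Table 1.** Equivariant features needed per eigenvector, for $2\le k\le n$.

| Graphs | Width $w_k$ |
|---|---|
| Treewidth $t$ | at most $4t+4$ |
| Each graph on a fixed surface | $\Theta(\min\{k,\operatorname{tw}(G)\})$ |
| Worst planar graph | between $k$ and $2k-1$ |
| Worst graph of Euler genus at most $\gamma$ | $\Theta(k+\gamma)$ |
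| Random $d$-regular, with high probability | at least $(1-12/\sqrt d)\,n-k-3$ |

### 3.1 The Fiedler Vector

For $k=2$ the matrices can be removed from the problem. Let $\mathcal N(G)$ be the set of vectors with exactly one positive and one negative nodal domain.

**Proposition 4.** *We have $w_2(G)\le w$ if and only if every compact set $\mathcal K=-\mathcal K\subseteq\mathcal N(G)$ admits an odd map to $\mathbb R^w\setminus\{0\}$.*

**Theorem 1.** *The width $w_2(G)$ is*

- *at most $1$ if and only if $G$ is a path;*
- *at most $2$ if and only if $G$ is outerplanar;*
- *at most $3$ if and only if $G$ is planar;*
- *at most $4$ if and only if $G$ is linklessly embeddable.*

In the first two cases, the feature is the difference between the centers of mass of the two nodal domains in a suitable drawing. In the last case, we separate the nodal domains by a sphere in $S^3$, choose a point on each side, and subtract the two points in $\mathbb R^4$. Appendix B shows that these choices can be made continuously.

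### 3.2 Planar Graphs and Meshes

**Theorem 2.** *For each $\gamma$ there is $c_\gamma>0$ such that every $G$ embeddable in a surface of Euler genus $\gamma$ satisfies, for all $k$,*
$$c_\gamma\min\{k,\operatorname{tw}(G)\}\ \le\ w_k(G)\ \le\ \min\{2k+2\gamma-1,\ 4\operatorname{tw}(G)+4\}.$$
*Moreover, the $2k\times2k$ grid has $w_k\ge k$.*

An eigenvector can vanish on most of the graph, so reading it at a few nodes can fail. We instead enlarge the graph on the same surface with weak wires, which lead from every node to $2k+2\gamma-1$ terminals. Euler's formula prevents the perturbed eigenvector from vanishing at all terminals. See Appendix C.

### 3.3 Expanders

Theorem 1 might suggest that $w_2=\mu$ in general, or that sparse graphs always allow narrow networks. Neither is true.

**Theorem 3.** *Suppose every two disjoint sets of $t$ nodes in $G$ are joined by an edge. Then, for $2\le k\le n$,*
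$$w_k(G)\ge n-k-6t+3.$$
*In particular, if $G$ is $d$-regular and its nontrivial adjacency eigenvalues lie in $[-\theta d,\theta d]$, then $w_k(G)\ge(1-6\theta)n-k-3$.*

For fixed $d$, a random $d$-regular graph satisfies this with $\theta=2/\sqrt d$ with high probability (Friedman, 2008). On the other hand, a matrix with SAP and nullity $r$ has $\binom{r+1}2\le n+|E|$. For large fixed $d$, these graphs therefore have
$$w_2(G)=\Theta(n)\qquad\text{and}\qquad\mu(G)=O(\sqrt n).$$

**Corollary 1.** *For $k\ge2$, the largest value of $w_k$ on graphs of Euler genus at most $\gamma$ is $\Theta(k+\gamma)$, with absolute constants.*

Both results are proved in Appendix D.

## 4 Related Work

**Eigenvector Symmetries.** Lim et al. (2023) prove universality of sign equivariant networks, without lower bounds on width or any use of the underlying graph in that proof. Ma et al. (2023) and Hordan et al. (2026) canonicalize signs by discrete rules. Dym et al. (2024) give topological obstructions to continuous canonicalization of point clouds, and replace one convention by several weighted ones. We know of no earlier work that counts the conventions needed for the eigenvectors of a given graph.

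**Spectral Graph Invariants.** The classes in Theorem 1 are those of $\mu$, and we use that classification for necessity. Sufficiency needs a construction, since $w_2$ can greatly exceed $\mu$. Simulating minors by extreme weights is due to Colin de Verdière (1990), who also related multiplicities to treewidth using triangular grids (1998).

Van der Holst, Laurent and Schrijver (1995) study linear subspaces of $\mathcal N(G)\cup\{0\}$. The closest relative of $w_2$ is the topological parameter $\sigma$ of van der Holst and Pendavingh (2009). Kaluža and Tancer (2022) show that $\sigma$ can be $\Omega(\mu^{4/3})$, while Theorem 3 gives a quadratic gap for $w_2$.

**Eigenvalue Multiplicity on Surfaces.** Our Euler count adapts van der Holst (1995), and parallels the multiplicity bounds of Cheng (1976) and Besson (1980). Those arguments control one eigenspace, whereas we need one map that works across a whole family of matrices. Chen et al. (2026) obtain sharp linear multiplicity bounds for plane domains. Our grid matrix, built from discrete Cauchy–Riemann equations (Duffin, 1956), also has multiplicity linear in the index. We use it only as a tool.

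**Topological Methods.** The sign change of an eigenvector around a degeneracy goes back to Herzberg and Longuet-Higgins (1963). Friedland et al. (1984) use eigenvector bundles to study crossings. Our sphere surgery follows Hatcher (1995), and Boyd and Bregman (2022) use separating spheres similarly for split links. Combining Gale's lemma with Borsuk–Ulam is due to Bárány (1978). Giant nodal domains in expanders appear in Ganguly et al. (2021).

## 5 Conclusion

The number of features that must carry an eigenvector's sign is governed by the topology of the graph. On a fixed surface it is bounded independently of the number of nodes. On a strong expander, nearly one feature per node is needed.

**Limitations and Future Work.** We treat a fixed labelled graph and do not impose permutation equivariance. The lower bounds use both edge and self-loop weights. The upper bounds count features and do not control conditioning or the size of the gates. In particular, the terminal features in Theorem 2 depend on $M$ and on the domain, and can be very small. We ran no experiments. We leave open the exact planar maximum, and whether $w_k=O(k)$ on every proper minor-closed class.

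## A Equivariant Width

### A.1 Proof of Proposition 1

For (1)⇒(2), take $g_j=f_{:,j}e_{:,j}^\top/\|e_{:,j}\|^2$. For (2)⇒(3), take $f(M,V)=V$.

For (3)⇒(1), suppose $e_{:,j}(M,V)=0$. Flipping $v_j$ then changes neither $e$ nor $M$. One output would lie at distance less than $1$ from both $v_j$ and $-v_j$, which is impossible. ∎

### A.2 Proof of Proposition 2

Recall that $H$ is a minor of $G$ if there are disjoint connected *branch sets* $B_x$ in $G$, one per node of $H$, with an edge between $B_x$ and $B_y$ for each edge $xy$.

**Lemma 1.** *Let $k\le|H|$. There is a linear isometry $J:\mathbb R^H\to\mathbb R^G$, whose column $x$ is positive on $B_x$ and zero elsewhere, with the following property. For every domain $\mathcal D\subseteq\mathcal X_k(H)$ and $\epsilon>0$, some map $(M,V)\mapsto(\tilde M,\tilde V)$ from $\mathcal D$ to $\mathcal X_k(G)$ commutes with sign flips and satisfies $\|\tilde V-JV\|<\epsilon$.*

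*Proof.* The statement is preserved under composition, so we treat one minor operation.

We may leave some edges of $G$ with entry zero and subtract $\delta A_G$ at the end. By compactness, a small $\delta>0$ keeps the first $k$ eigenvalues simple and moves their eigenvectors uniformly little. Signs are fixed by $\langle\tilde v_j,Jv_j\rangle>0$. This handles edge deletion. For node deletion, use $M\oplus(\tau)$ with $\tau$ large.

Suppose the edge $x'x''$ is contracted to $x$. Let $J$ send $\mathbf e_x$ to $(\mathbf e_{x'}+\mathbf e_{x''})/\sqrt2$ and fix the other basis vectors. Put $\nu=(\mathbf e_{x'}-\mathbf e_{x''})/\sqrt2$.

For each neighbor $y$ of $x$, choose one edge from $y$ to $\{x',x''\}$ and give it the entry $\sqrt2M_{xy}$. Give $x'$ and $x''$ the diagonal entry $M_{xx}$, and copy the entries not involving $x$. The resulting $M'$ satisfies $J^\top M'J=M$. Set $\tilde M=M'+\tau\nu\nu^\top$, whose entry on $x'x''$ is $-\tau/2$.

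Fix $c$ with $M'+cI\succeq I$ on $\mathcal D$. Block inversion gives
$$(\tilde M+cI)^{-1}\to J(M+cI)^{-1}J^\top\qquad(\tau\to\infty),$$
uniformly on $\mathcal D$. So for large $\tau$ the first $k$ eigenvalues of $\tilde M$ are simple, with eigenvectors close to $Jv_j$. ∎

The image of $\mathcal D$ is a domain, and a nonvanishing map on it pulls back to $\mathcal D$. This gives $w_k(H)\le w_k(G)$ for $k\le|H|$.

For $k>|H|$, it again suffices to treat one operation, and only the case $|H|=n-1$ is new. If $n-1$ eigenvalues are simple then so is the last, so $w_n(G)\ge w_{n-1}(G)\ge w_{n-1}(H)$.

For the second claim, use $(M\oplus(-\tau))-\delta A_G$ with $\tau$ large and $\delta$ small. Its eigenvectors $2,\dots,k+1$ approximate $v_1,\dots,v_k$, and we pull back those columns. ∎

### A.3 Proof of Proposition 3

Replacing $M_0$ by $DM_0D$, with $D$ positive diagonal, preserves the hypotheses. Choose $D$ to maximize the number of distinct nonzero eigenvalues.

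These eigenvalues are then simple. Indeed, suppose $\lambda\ne0$ is repeated, and choose a node $p$ at which its eigenspace does not vanish. Scale row and column $p$ by $1+t$. To first order in $t$, this perturbs the eigenspace by the rank-one form $2\lambda x_p^2$. So $\lambda$ splits, contradicting the choice of $D$.

For $M\in\mathcal L(G)$ near $M_0$, let $U(M)\in\mathbb R^{n\times r}$ be a smoothly varying orthonormal basis of the invariant subspace of the $r$ eigenvalues nearest zero. Since $M_0U(M_0)=0$, the map $M\mapsto U^\top MU$ has derivative $\dot M\mapsto U^\top\dot MU$ at $M_0$. By SAP, this derivative maps onto the symmetric $r\times r$ matrices. So the map has a local right inverse $\Psi$ with $\Psi(0)=M_0$.

For $Q\in O(r)$ and a small fixed $\epsilon>0$, put
$$M(Q)=\Psi\big(\epsilon\,Q\operatorname{diag}(1,\dots,r)\,Q^\top\big).$$
This matrix has simple spectrum, and its $j$th eigenvector is $\pm U(M(Q))Q_{:,1}$. It depends only on the class of $Q$ in the flag manifold $O(r)/\{\pm1\}^r$.

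These matrices define a domain. Column $j$ of a nonvanishing map of width $w$ on it gives a nowhere zero section of $L^{\oplus w}$, where $L$ is the line bundle spanned by $Q_{:,1}$. Hence $\alpha^w=0$, where $\alpha$ is the first Stiefel–Whitney class of $L$.

The class $\alpha$ is the pullback of the generator for $\mathbb{RP}^{r-1}$. By the splitting principle, this pullback is injective in mod 2 cohomology. Thus $\alpha^{r-1}\neq0$, and $w\ge r$. ∎

## B The Fiedler Vector

### B.1 Proof of Proposition 4

Suppose the odd maps exist. The vector $v_1$ has no zero entry, so any one coordinate serves for the first column. The vector $v_2$ takes both signs and has at most two nodal domains, so it lies in $\mathcal N(G)$. The odd map serves for the second column.

Conversely, let $\mathcal K=-\mathcal K\subseteq\mathcal N(G)$ be compact. For $x\in\mathcal K$, put $a_x=x^+/\|x^+\|$, $b_x=x^-/\|x^-\|$ and $U_x=\operatorname{span}(a_x,b_x)$. Let $M_x$ be the matrix of the form
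$$y\mapsto\tau\sum_{pq\in E}(x_px_q)^+(x_qy_p-x_py_q)^2+\sum_p\big(1-|x_p|/\delta\big)^+y_p^2 .$$
It is positive semidefinite and even in $x$, and its edge entries are nonpositive. Both signed supports of $x$ are connected, so the first sum vanishes exactly on $U_x\oplus\mathbb R^{\{x=0\}}$.

Unit vectors $y\in U_x$ satisfy $|y_p|\le C|x_p|$, where $C$ depends only on $\mathcal K$. So the form is at most $nC^2\delta^2$ on them, for every $\tau$. Fix a small $\delta$.

On unit vectors of $U_x^\perp$ where the first sum vanishes, the second sum equals $1$. Hence $\lambda_3(M_x)>1/2$ for large $\tau$, with $\lambda_3=\infty$ if $n=2$. This condition is open in $x$ and monotone in $\tau$, so one $\tau$ works on all of $\mathcal K$. The span of the two lowest eigenvectors is then within $O(\delta)$ of $U_x$.

All of this persists after subtracting a small positive multiple of $A_G$, which puts $M_x$ in $\mathcal L(G)$. Now $\lambda_1$ is simple with $v_1>0$, so $\lambda_2$ is simple too. For some $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$,
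$$v_1=\alpha a_x+\beta b_x+O(\delta),\qquad v_2=\pm(\beta a_x-\alpha b_x)+O(\delta).$$
Thus $|\langle v_2,a_x-b_x\rangle|\ge1-O(\delta)>0$. Choose the sign of $v_2$ that makes this inner product positive.

Then $v_2$ is continuous and odd in $x$, while $M_x$ and $v_1$ are even. For a nonvanishing $e$ on the resulting domain, $x\mapsto e(M_x,[v_1,v_2])_{:,2}$ is the required map. ∎

### B.2 Proof of Theorem 1

Necessity follows from $\mu\le w_2$. Sufficiency for planar graphs is the case $k=2$, $\gamma=0$ of Appendix C.1.

Place the nodes of a path in order at points $z_p$ of a line. Place those of an outerplanar graph on a circle so that the edges are noncrossing chords. In both cases, disjoint connected sets do not interleave, so their convex hulls are disjoint. Hence
$$x\mapsto\frac{\sum_p x_p^+z_p}{\sum_px_p^+}-\frac{\sum_p x_p^-z_p}{\sum_px_p^-}$$
is odd and nonzero on $\mathcal N(G)$.

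Now let $G$ be linklessly embeddable. By Robertson et al. (1995), it has a tame embedding in $S^3$ in which the complement of every subgraph has free fundamental group.

Let $\mathcal P$ be the poset of pairs $(A,B)$ of disjoint, nonempty, connected node sets, ordered by inclusion. For each pair, define a simplicial complex $K(A,B)$. Its vertices are the smooth co-oriented 2-spheres with $G[A]$ on the positive side and $G[B]$ on the negative side. Its simplices are the finite sets of pairwise disjoint spheres. Both sides of each sphere are balls, by Alexander's theorem.

**Lemma 2.** *The complex $K(A,B)$ is contractible.*

*Proof.* The manifold $W=S^3\setminus(G[A]\cup G[B])$ has $H_2(W)=\mathbb Z$ by Alexander duality. Its fundamental group is free, so Hopf's exact sequence shows that $\pi_2(W)\to H_2(W)$ is onto. The sphere theorem gives an embedded sphere that is essential in $W$. Each of its sides must meet $G[A]\cup G[B]$, so it separates $G[A]$ from $G[B]$. Thus $K(A,B)$ is nonempty.

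It remains to contract each finite subcomplex $F$ inside $K(A,B)$. Choose a vertex $\Sigma_0$ transverse to all spheres of $F$. We induct on the total number of circles in which they meet $\Sigma_0$. If there are none, $F$ can be coned to $\Sigma_0$.

Otherwise, take an inclusion-minimal disc $D\subset\Sigma_0$ bounded by one of these circles, say $\partial D\subset\Sigma$. By minimality, the interior of $D$ misses $\Sigma$, and $D$ misses every sphere of $F$ that is disjoint from $\Sigma$.

The disc cuts one side of $\Sigma$, say the positive side, into two balls. One of them contains the connected graph $G[A]$. Push its boundary slightly inward and smooth it to obtain a vertex $\Sigma'$.

The sphere $\Sigma'$ is disjoint from $\Sigma$ and from all neighbors of $\Sigma$ in $F$. It meets $\Sigma_0$ transversely in fewer circles than $\Sigma$ does. Sliding $\Sigma$ to $\Sigma'$ therefore homotopes $F$ into a finite subcomplex with fewer circles. ∎

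Call a map *odd* if it commutes with given involutions. We use the following form of the carrier lemma, where $\Delta(\mathcal Q)$ is the simplicial complex of chains in $\mathcal Q$.

(∗) *Let $\mathcal Q$ be a finite poset with a fixed-point-free, order-preserving involution, and let $Y$ be a space with an involution. Suppose $q\mapsto Y(q)$ assigns contractible subspaces, reverses order, and commutes with the involutions. Then there is an odd map $\Delta(\mathcal Q)\to Y$.*

To see this, send the simplex of each chain with least element $q$ into $Y(q)$, by induction on dimension. Its boundary is already mapped there. Extend over one simplex of each opposite pair, and use symmetry for the other.

We now compose three odd maps.

1. Given $x\in\mathcal N(G)$, give each $(A,B)\in\mathcal P$ a weight equal to the length of the interval
$$\{t>0:\ \{x>t\}=A,\ \{x<-t\}=B\}.$$
These weights are continuous, supported on a chain, and not all zero. Normalizing gives an odd map $\mathcal N(G)\to\Delta(\mathcal P)$, where the involution swaps $A$ and $B$.

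2. By Lemma 2 and (∗), there is an odd map $\Delta(\mathcal P)\to\bigcup K(A,B)$, where the involution reverses co-orientations. Its image lies in a finite symmetric subcomplex $K'$.

3. The spheres of a simplex of $K'$ are disjoint and separate the same two sets, so they are nested. Their positive sides therefore intersect in an open ball, and so do their negative sides. Assign to the simplex the product of these two balls. No simplex is fixed by the involution, since a sphere is not disjoint from itself. Applying (∗) to the poset of simplices gives an odd map $K'\to\{(y,z)\in S^3\times S^3:y\ne z\}$, where the involution swaps $y$ and $z$.

Finally apply $(y,z)\mapsto y-z\in\mathbb R^4\setminus\{0\}$, and use Proposition 4. ∎

## C Proof of Theorem 2

### C.1 The Upper Bound on Surfaces

Put $s=2k+2\gamma-1$. Draw $G$ on the surface, and replace each node $x$ by a small circle $C_x$ on which its edges end. Choose a disc away from the drawing, with terminals $t_1,\dots,t_s$ on its boundary.

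For each $x$, draw $s$ disjoint parallel arcs outside the disc, from the terminals to $C_x$. They may cross the rest of the drawing, in general position. Make all crossings and endpoints into nodes, and subdivide edges to obtain a simple connected graph $\hat G$. It has three properties:

- It contains $G$ as a minor, with $C_x$ inside the branch set $B_x$.
- For each $x$, it has $s$ disjoint paths from the terminals to $C_x$.
- It still embeds after adding a node $o$, inside the disc, adjacent to all terminals.

Given a domain in $\mathcal X_k(G)$, lift it to $\hat G$ by Lemma 1. Some entry of $v_j$ has absolute value at least $n^{-1/2}$. So for small $\epsilon$, each $\tilde v_j$ is nowhere zero on some $C_x$. Define
$$e_{:,j}=\big(\tilde v_j(t_1),\dots,\tilde v_j(t_s)\big).$$

Suppose this column is zero at some input. On the $i$th path to that $C_x$, let $Z_i$ be the maximal initial segment on which $\tilde v_j=0$. Its last node has a neighbor with nonzero value. The eigenvalue equation at that last node then forces neighbors of both signs.

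Contract each $Z_i$ and each of the at most $k$ nodal domains. For each $Z_i$, keep one edge to $o$, one to a positive domain and one to a negative domain. This gives a simple bipartite graph on the surface with $3s$ edges and at most $s+k+1$ nodes. Euler's formula yields
$$3s\le2(s+k+1)-4+2\gamma.$$
So $s\le2k+2\gamma-2$, a contradiction. ∎

### C.2 The Upper Bound by Treewidth

Let $t=\operatorname{tw}(G)$. Duplicating bags gives a tree decomposition of width $t$ over a tree $T$ of maximum degree at most three. Color the nodes of $G$ with $t+1$ colors so that no bag repeats a color. This exhibits $G$ as a minor of the Cartesian product $K_{t+1}\square T$, where $B_x$ pairs the color of $x$ with each bag containing $x$. By Proposition 2, we may assume that $G$ is this product.

Let $v=v_j$, and let $v^u\in\mathbb R^{t+1}$ be its restriction over $u\in T$. Call $u$ *active* if $v^u\ne0$, and let $T'$ be the smallest subtree containing the active nodes. Every edge of $T'$ has an active end. Otherwise the restrictions of $v$ to the two sides of that edge would be independent eigenvectors for the simple eigenvalue $\lambda_j$.

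View $T$ as a metric tree with unit edges, and let $z(v)$ minimize $\sum_u\|v^u\|^2d(z,u)^2$. Strict convexity makes $z(v)$ unique, and hence continuous and even in $v$. It lies in $T'$, so it is within distance $1$ of an active node.

Greedily choose a 4-coloring $c$ of $T$ in which distinct nodes within distance two have different colors. Put
$$e_{:,j}=\sum_{u\in T}\big(\tfrac32-d(z(v),u)\big)^+\ \mathbf e_{c(u)}\otimes v^u\ \in\ \mathbb R^{4(t+1)}.$$
This is odd in $v$. The nodes with positive coefficient have distinct colors, and one of them is active. So the sum is nonzero. ∎

### C.3 The Lower Bound

**Lemma 3.** *The $2N\times2N$ grid has $w_k\ge N$ for all $k\ge N$.*

*Proof.* Assume $N\ge2$. Take variables $u_{a,b}$ for $a+b\le N+1$ and $h_{a,b}$ for $a+b\le N$, where $a,b\ge1$. Put $h_{0,b}=h_{a,0}=0$, and define
$$P=\sum_{a+b\le N}\Big[(u_{a+1,b}-u_{a,b}-h_{a,b}+h_{a,b-1})^2+(u_{a,b+1}-u_{a,b}+h_{a,b}-h_{a-1,b})^2\Big].$$

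The terms in $u$ alone, and those in $h$ alone, are squared differences along grid edges, together with diagonal terms. Among the mixed terms, summand $(a,b)$ contributes $2h_{a,b}(u_{a,b+1}-u_{a+1,b})$. If $a+b<N$, summands $(a,b+1)$ and $(a+1,b)$ cancel this contribution. So the mixed part is
$$2\sum_{a+b=N}h_{a,b}(u_{a,b+1}-u_{a+1,b}).$$

Add variables $z_1,\dots,z_{N-1}$, and let $M_0$ be the matrix of
$$P-\sum_{a+b=N}(z_a+u_{a,b+1}+h_{a,b})^2 .$$
The positive off-diagonal entries cancel. Place $u_{a,b}$ at $(a,b)$ and $h_{a,b}$ at $(N+1-b,\,N+1-a)$. Then $M_0\in\mathcal L(H)$, where $H$ is the $N\times N$ grid with $N-1$ horizontal edges subdivided once. This is a minor of the $2N\times2N$ grid.

Changing variables in $z$ shows that $M_0$ has exactly $N-1$ negative eigenvalues, and that its kernel $K$ is isomorphic to $\ker P$. Since $P$ is a sum of $N(N-1)$ squares in $N^2$ variables, $\dim K\ge N$.

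We verify SAP. An element of $K$ is determined by $u$, because the vanishing squares determine $h$ and $z$. For $a+b\le N$, the corresponding row of $M_0$ says that $u_{a,b}$ is the average of its neighbors.

View the $u_{a,b}$ as linear forms on $K$, and let $F_s$ be the span of those with $a+b\le s$. Then $F_{N+1}=K^*$. By the maximum principle, $F_s$ is spanned by the forms with $a+b=s$.

Let $R$ be the span of the node and edge products on $K$. We show by induction that $R$ contains all products of two elements of $F_s$. The case $s=2$ is $u_{1,1}^2\in R$.

For $a+b=s\le N$, the averaging property gives $u_{a+1,b}+u_{a,b+1}\in F_s$. So every form on the next antidiagonal equals $\pm y$ modulo $F_s$, where $y=u_{1,s}$. The edge products $u_{a,b}u_{a+1,b}$ with $a+b=s$ now give $yF_s\subseteq R$. Also $y^2\in R$, which completes the induction.

Propositions 3 and 2 give the lemma. ∎

For each fixed graph $H_0$, every $H_0$-minor-free graph of treewidth $t$ has a square grid minor of side $\Omega(t)$ (Demaine and Hajiaghayi, 2008). Graphs of Euler genus $\gamma$ exclude a fixed complete minor. Lemma 3, Proposition 2 and the trivial bound $w_k\ge1$ therefore give $w_k(G)\ge c_\gamma\min\{k,\operatorname{tw}(G)\}$. ∎

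## D Expanders

### D.1 Proof of Theorem 3

First let $k=2$. We may assume $n\ge6t$.

Every set of at least $3t$ nodes induces exactly one component with at least $t$ nodes. Two such components would contradict the hypothesis. If there were none, some union of components would have between $t$ and $2t$ nodes and no edge to the rest of the set, again a contradiction.

By Gale's lemma (Gale, 1956), there are points $z_1,\dots,z_n\in S^{n-6t}$ such that every open hemisphere contains at least $3t$ of them. For $y\in S^{n-6t}$, put $x_p=\langle y,z_p\rangle$. Then $x$ has at least $3t$ entries of each sign. Define
$$\pi(x)_p=\max_{C\ni p}\,\min_{q\in C}x_q^+\ -\ \max_{C\ni p}\,\min_{q\in C}x_q^- ,$$
where $C$ ranges over connected sets of $t$ nodes.

The map $\pi$ is continuous and odd. It keeps the sign of $x$ on nodal domains with at least $t$ nodes, and is zero elsewhere. Hence $y\mapsto\pi(x)$ is an odd map $S^{n-6t}\to\mathcal N(G)$. Proposition 4 and the Borsuk–Ulam theorem give $w_2(G)\ge n-6t+1$.

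For general $k$, delete $k-2$ nodes, each time removing a leaf of a spanning tree. The remaining graph is connected and inherits the hypothesis. Proposition 2 gives
$$w_k(G)\ge(n-k+2)-6t+1.$$

In the regular case, the expander mixing lemma shows that two disjoint $t$-sets with no edge between them satisfy $dt^2/n\le\theta dt$. So we may take $t=\lfloor\theta n\rfloor+1$. ∎

### D.2 Proof of Corollary 1

Theorem 2 gives the upper bound and a planar graph with $w_k\ge k$. It remains to reach order $\gamma$ when $\gamma$ is large.

Let $n=\lfloor\gamma/288\rfloor$. By Friedman (2008), there is a $576$-regular graph on $n$ nodes with $\theta\le1/12$. Theorem 3 gives $w_2\ge n/2-5$. The Euler genus of this graph is at most its number of edges, which is $288n\le\gamma$.

Attaching $k-2$ leaves does not change the genus. By Proposition 2, the resulting graph has $w_k\ge n/2-5$. ∎
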